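# An Exponential Gap Between Q-Iteration and Actor-Critic Methods for Robust Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic methods for robust average-reward Markov decision processes (MDPs) are analyzed by treating the critic as an oracle for the robust $Q$-function. We determine how many calls to this oracle are needed. For a Wasserstein-$l$ ball of radius $\delta$ in a state space of diameter $D$, let $\Lambda=(D/\delta)^l$. With $S$ states and $A$ actions, finding an $\epsilon$-optimal policy takes $\min\{S,A^{\tilde\Theta(\Lambda/\epsilon)}\}$ calls, up to factors polynomial in $\Lambda/\epsilon$ and $\log(SA)$. The lower bound holds for every randomized actor, even if the critic is exact, reveals the entire worst-case kernel, and every nominal chain mixes in four steps. The upper bounds come from two simple actors that need no ergodicity, no radius restriction and no distribution mismatch coefficient. Exponential lower bounds also hold for KL and $\chi^2$ balls of every positive radius. In contrast, $\lceil\Lambda/\epsilon\rceil$ Bellman backups solve every Wasserstein instance, and contamination and total variation sets need only polynomially many critic calls at every radius.

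## 1 Introduction

A policy trained in a simulator must work under dynamics that differ from the simulator's. Robust reinforcement learning models this difference by a set of transition kernels around a nominal one and optimizes against the worst member. For continuing tasks such as scheduling and fleet management, the natural objective is the worst-case average reward.

Two kinds of model-free methods are used for this problem. $Q$-learning approximates repeated Bellman backups. An actor-critic method evaluates its current policy against the worst kernel and uses the result to choose the next policy. Xu, Ganesh and Aggarwal (2025) analyze both under contamination, total variation (TV) and Wasserstein uncertainty, and obtain the same $\tilde O(\epsilon^{-2})$ dependence in all six cases. Their actor bound assumes ergodic nominal chains and, for TV and Wasserstein sets, a small radius. Its iteration count and its sensitivity to critic error both grow with a mismatch coefficient $M$, which can be as large as the inverse of the smallest stationary probability.

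One might expect these qualifications to be artifacts of the proof. Without robustness, exponential weights needs $O(H^2\epsilon^{-2}\log A)$ critic calls, where $H$ bounds the relative value functions (Even-Dar et al., 2009). With robustness and discounting, policy iteration also converges at a rate independent of the number of states. Such dimension-free bounds are a main reason to expect actor-critic methods to scale.

We show that no polynomial dimension-free bound survives when robustness and the average reward are combined. The obstruction lies in the information that the critic provides, so no choice of stepsize, mirror map or policy parameterization removes it.

### 1.1 Challenges and Contributions

A lower bound has to overcome two difficulties. A critic reports on every state-action pair at once, including those that are never visited. Also, a randomized policy tries all actions at once, and an exact critic transmits arbitrarily small signals. We use the adversary to hide information exactly. It exploits only the weakest part of the policy, and elsewhere it makes good and bad actions look identical.

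- **A lower bound for every actor (Theorem 5.1).** Under Wasserstein uncertainty, any actor needs either nearly $S$ calls or $A^{\Omega(\Lambda/\epsilon)}$ calls. The hard instances satisfy all the ergodicity assumptions of Xu et al. (2025) and violate only their radius restriction. Exponential bounds also hold for states on a line, and for KL and $\chi^2$ balls.
- **Two actors that match it (Theorems 5.2 and 5.3).** One uses $O(S\Lambda^2\epsilon^{-2}\log A)$ calls and amplifies critic error by a factor of at most four. The other uses $(A\Lambda/\epsilon)^{O(\Lambda/\epsilon)}$ calls. Both work for every nominal kernel and every positive radius.
- **The easy cases (Theorems 5.5 and 5.6).** Contamination and TV sets admit polynomial dimension-free bounds at every radius. So do Wasserstein sets whose radius is small relative to the nominal mixing time.

The table lists the bounds that hold uniformly in $S$ when relative values have span at most $H$. The KL and $\chi^2$ radii are fixed.

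| Access | Uncertainty set | Number of calls |
|---|---|---|
| Bellman backup | any | $O(H/\epsilon)$ |
| exact critic | none, contamination, TV | $O(H^2\epsilon^{-2}\log A)$ |
| exact critic | Wasserstein, KL, $\chi^2$ | $\exp(\tilde\Theta(H/\epsilon))$ |

## 2 Related Work

Robust policy optimization with an evaluation oracle was developed for discounted problems by Li et al. (2022) and Q. Wang et al. (2023). Sun et al. (2024), Q. Wang et al. (2025) and Xu et al. (2025) treat the average reward under ergodicity, with rates that involve mismatch coefficients. Such coefficients also appear in the non-robust bounds of Murthy et al. (2023) and Arda and Eryilmaz (2026). Johnson et al. (2023) remove them in discounted MDPs. Recent sample complexity results for the robust average reward use Bellman backups or plug-in models (Roch et al., 2026; Yang et al., 2026; Lu et al., 2026), so they do not address what an actor can do.

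Known negative results mostly concern particular update rules. Examples are strategy iteration (Friedmann, 2009; Fearnley, 2010), mirror descent (Johnson et al., 2023; Arda and Eryilmaz, 2026) and projected subgradient descent (Kitamura et al., 2026). Schurr and Szabó (2004) give a lower bound for all deterministic algorithms, but for exact optimization in an abstract model. To our knowledge, no lower bound for arbitrary actors was known in robust average-reward MDPs.

We borrow several ideas. The hard instances combine combination locks (Whitehead, 1991) with the staggered offsets used in lower bounds for nonsmooth optimization (Nemirovski, 1994). They rely on the link between robust MDPs and turn-based games (Grand-Clément et al., 2023; Chatterjee et al., 2024). Our first actor adapts the progress measures of Brim et al. (2011) to a setting without Bellman backups.

## 3 Setting

Consider finite sets $\mathcal S$ and $\mathcal A$ of sizes $S$ and $A\ge2$, rewards $r(s,a)\in[0,1]$, and a nominal kernel $\tilde{\mathsf P}$. The uncertainty set is $\mathcal P=\bigotimes_{s,a}\mathcal P_s^a$, with compact convex row sets $\mathcal P_s^a\subseteq\Delta(\mathcal S)$. Write $\mathbf 1_z$ for the point mass at $z$, $\|V\|_{\rm sp}=\max V-\min V$, and $\sigma_s^a(V)=\min_{p\in\mathcal P_s^a}p^\top V$. Policies are stationary and may be randomized. A policy $\pi$ induces the reward vector $r^\pi$ and, for each kernel $\mathsf P$, the transition matrix $\mathsf P^\pi$. Throughout, $0<\epsilon\le1$.

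The robust average reward is
$$g^\pi=\inf_{\mathsf P\in\mathcal P}\lim_{n\to\infty}\frac1n\,\mathbb E_{\pi,\mathsf P}\sum_{t<n}r_t .$$
The Bellman operators are
$$\mathbf T^\pi V(s)=\sum_a\pi(a|s)\big[r(s,a)+\sigma_s^a(V)\big],\qquad \mathbf TV(s)=\max_a\big[r(s,a)+\sigma_s^a(V)\big],$$
and the Bellman equations are
$$\mathbf T^\pi V=V+g,\qquad \mathbf TV^*=V^*+g^*.\tag{1}$$
When they are solvable, $g=g^\pi$ and $g^*=\max_\pi g^\pi$ from every initial state (Lemma C.1). A policy is $\epsilon$-optimal if $g^\pi\ge g^*-\epsilon$.

**Definition 3.1.** For $H\ge1$, a robust MDP is *$H$-bounded* if the equations (1) are solvable for every $\pi$ and all their solutions have span at most $H$.

We consider the following row sets around a nominal row $\tilde p$.

**Contamination.** The set $\{(1-\delta)\tilde p+\delta q:q\in\Delta(\mathcal S)\}$, with $\delta<1$.

**Total variation.** The set $\{q:\frac12\|q-\tilde p\|_1\le\delta\}$, with $\delta<1$.

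**Wasserstein.** The set $\{q:W_l(\tilde p,q)\le\delta\}$. Here $l\ge1$, $d$ is a metric on $\mathcal S$ of diameter $D$, and $W_l^l$ is the least expectation of $d^l$ over couplings.

**KL and $\chi^2$.** The set of $q$ supported within the support of $\tilde p$ with $\sum q\ln(q/\tilde p)\le\delta$, or with $\sum(q-\tilde p)^2/\tilde p\le\delta$.

For the first three families, boundedness is automatic.

**Lemma 3.2.** Let $\delta>0$. Put $\Lambda=1/\delta$ for contamination and TV sets, and $\Lambda=\max\{1,(D/\delta)^l\}$ for Wasserstein sets. For every nominal kernel, the robust MDP is $\Lambda$-bounded.

We now specify what an actor sees.

**Definition 3.3.** A *valid answer* for $\pi$ is a triple $(g,Q,\mathsf P)$ such that, for some solution $(g,V)$ of the first equation in (1) and all $(s,a)$,
$$Q(s,a)=r(s,a)-g+\sigma_s^a(V),\qquad \mathsf P(\cdot|s,a)\in\arg\min_{p\in\mathcal P_s^a}p^\top V .$$
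An *exact critic* returns a valid answer. It may break ties by any rule that depends on the model only through the set of valid answers. An *actor* is a randomized algorithm that knows everything except $\tilde{\mathsf P}$, adaptively submits $K$ policies to the critic, and then outputs a policy.

From a valid answer one can compute $V(s)=\sum_a\pi(a|s)Q(s,a)$, worst-case stationary distributions, robust policy gradients and rollouts in the worst-case environment. The definition thus covers policy iteration, mirror ascent, and double-loop methods with a best-responding adversary. Our upper bounds use only $g$ and $Q$, and allow arbitrary tie-breaking.

## 4 Robust Q-Iteration

A Bellman backup returns the table $r+\sigma(V)$ for a vector $V$ chosen by the algorithm. A critic returns the same kind of table, but only at the relative value function of a policy. As a benchmark, we record what backups achieve. The argument is a known one for games (see Allamigeon et al., 2022).

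**Proposition 4.1.** In an $H$-bounded robust MDP, let $n=\lceil H/\epsilon\rceil$, $V_0=0$, $Q_k=r+\sigma(V_{k-1})$ and $V_k=\max_aQ_k(\cdot,a)$. Put $\hat g=\min_sV_n(s)/n$. Every policy that is greedy for $\max_{1\le k\le n}(Q_k-k\hat g)$ is $\epsilon$-optimal.

The proof is in Appendix A.

## 5 Actor-Critic

### 5.1 A lower bound for every actor

**Theorem 5.1.** Fix $A\ge2$, $H\ge2$, $l\ge1$, $\delta>0$ and $\epsilon\le1/12$. Let $m\ge1$ and $1\le L\le H/(300\epsilon)$ be integers. In each case below there is a finite family of robust MDPs with radius $\delta$ and at most $13mL$ states, differing only in their nominal kernels, with the following property. For every exact critic and every actor making $K$ calls, some member of the family has
$$\Pr(\text{the output is }\epsilon\text{-optimal})\le(K+1)\Big(\frac1m+18L\gamma^L\Big).\tag{2}$$

(a) *Wasserstein sets.* Here $(D/\delta)^l=H$ and $\gamma=1/A$.

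(b) *Wasserstein sets on a line*, provided $m\le2^L$. The states are real numbers, $d(x,y)=|x-y|$, the MDPs are $2H$-bounded, and $\gamma=1/A$.

(c) *KL or $\chi^2$ sets*, provided $m\le2^{\lfloor\omega L\rfloor}$, where $\omega=\min\{\delta,1\}/2$. The MDPs are $H$-bounded and $\gamma=1-\omega/2$.

In cases (a) and (b), some fully supported distribution $\nu$ satisfies $(\tilde{\mathsf P}^{\pi}\tilde{\mathsf P}^{\pi'})(s,\cdot)\ge\nu/2$ for all $s,\pi,\pi'$.

*Proof sketch.* The adversary sends the agent into one of $m$ combination locks of length $L$. Each wrong action gives the adversary the option of returning the agent to the entrance. Lock $j$ pays $\rho_j=j\epsilon/m$ per step.

If $\rho_j>g^\pi$, keeping the agent in lock $j$ is bad for the adversary. It therefore moves the agent forward after every action, and the answer reveals nothing about that lock's key. The actor must raise $g^\pi$ to $\rho_j$ before it can learn the key.

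The first lock with an unknown key keeps $g^\pi$ within $O(L\epsilon\gamma^L)$ of its own reward, in expectation. Each call therefore exposes only $1+O(mL\gamma^L)$ new locks on average. An $\epsilon$-optimal policy must expose all $m$. The full proof is in Appendix B.1. ∎

Two special cases are instructive. Take $l=1$, $\delta=1$ and $H=A=2$.

In case (a), all nonzero distances are $1$ or $2$, and $2^{\Omega(1/\epsilon)}$ calls are needed. If all these distances were $2$, the sets would be TV balls of radius $1/2$, and $\lceil2\ln(1/\epsilon)\rceil$ calls would suffice by Theorem 5.5.

In case (b), the state space is $\{0,\dots,S-1\}$ with its usual distance. All relative values have span at most $4$, and again $2^{\Omega(1/\epsilon)}$ calls are needed.

An exact answer meets every accuracy requirement. Theorem 5.1 therefore also limits any guarantee that assumes only $\|\hat Q^\pi-Q^\pi\|_\infty\le\xi$, as the actor analysis of Xu et al. (2025) does.

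### 5.2 Two actors that match the lower bound

Algorithm 1 maintains an upper bound $W$ on $V^*$. At a state where $W$ exceeds the critic's value by the most, the critic's $Q$-values give useful upper bounds on the optimal ones.

**Algorithm 1: Elimination Actor**

*Input:* accuracy $\epsilon$ and number of calls $K$. Set $W(s)=0$ and $\mathcal A_s=\mathcal A$ for all $s$.

For $k=1,\dots,K$:

1. Let $\pi_k(\cdot|s)$ be uniform on $\mathcal A_s$. Obtain $(\hat g_k,\hat Q)$ and set $\hat V(s)=\sum_a\pi_k(a|s)\hat Q(s,a)$.
2. Select one state $s\in\arg\max(W-\hat V)$.
3. Remove from $\mathcal A_s$ every $a$ with $\hat Q(s,a)-\hat V(s)\le\epsilon/2$.
4. If $\mathcal A_s$ is empty, decrease $W(s)$ by $\epsilon/2$ and reset $\mathcal A_s=\mathcal A$.

*Return* the policy $\pi_k$ with the largest $\hat g_k$.

**Theorem 5.2.** Consider an $H$-bounded robust MDP. Suppose each $(\hat g_k,\hat Q)$ is entrywise within $\xi\le1/2$ of the pair $(g,Q)$ of a valid answer. With $K=\lceil28SH^2\epsilon^{-2}\ln A\rceil$, Algorithm 1 returns an $(\epsilon+4\xi)$-optimal policy.

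The second actor is policy iteration with forced exploration.

**Theorem 5.3.** Consider an $H$-bounded robust MDP with an exact critic, and let $\eta=\epsilon/(4H)$. Start from the uniform policy. Let $\pi_{k+1}$ play a greedy action for $Q^{\pi_k}$ with probability $1-\eta$ and a uniform action otherwise. After at most $(4AH/\epsilon)^{10H/\epsilon}$ calls, all further iterates are $\epsilon$-optimal.

*Proof sketch.* If $\pi_k$ is not $\epsilon$-optimal, then a near-optimal policy collects a positive total advantage within $O(H/\epsilon)$ steps, from any state and against any kernel. The policy $\pi_{k+1}$ imitates these steps with probability at least $(\eta/A)^{O(H/\epsilon)}$, and its expected advantage is nonnegative at every state. Its average reward therefore increases by a definite amount. ∎

The full proofs are in Appendices B.2 and B.3. Together, the three theorems characterize the Wasserstein problem without any assumption on the nominal kernel.

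**Corollary 5.4.** Fix $l\ge1$, $S,A,\Lambda\ge2$ and $\epsilon\le1/150$. Consider all Wasserstein instances with at most $S$ states, $A$ actions and $(D/\delta)^l\le\Lambda$. Let $K^*$ be the least number of exact critic calls with which an actor finds an $\epsilon$-optimal policy with probability at least $1/2$ on every such instance. For a universal $c>0$,
$$c\min\Big\{\frac S{\ln S},\,A^{\Lambda/(1200\epsilon)}\Big\}-1\ \le\ K^*\ \le\ \min\Big\{\Big\lceil\frac{28S\Lambda^2\ln A}{\epsilon^2}\Big\rceil,\,\Big(\frac{4A\Lambda}\epsilon\Big)^{10\Lambda/\epsilon}\Big\}.$$

When $A\ge\Lambda/\epsilon$, both exponential terms are $A^{\Theta(\Lambda/\epsilon)}$. For smaller $A$, their exponents differ by a factor of $O(\log(\Lambda/\epsilon))$.

### 5.3 When few calls suffice

**Theorem 5.5.** Consider contamination or TV sets and an exact critic.

(i) If $\delta>0$, policy iteration finds an $\epsilon$-optimal policy with $\lceil\delta^{-1}\ln(1/\epsilon)\rceil$ calls.

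(ii) For every $\delta\in[0,1)$, $\lceil8H^2\epsilon^{-2}\ln A\rceil$ calls suffice if the MDP is $H$-bounded.

Part (i) rests on the known fact that these adversaries act like a discount factor (compare Shi et al., 2023). Part (ii) combines it with the regret argument of Even-Dar et al. (2009).

**Theorem 5.6.** Consider Wasserstein sets and an exact critic. Suppose every nominal chain $\tilde{\mathsf P}^\pi$ has a stationary distribution that it approaches within TV distance $1/4$ in $\tau$ steps from every state. Suppose also that $0<(\delta/d_{\min})^l\le1/(8\tau)$, where $d_{\min}$ is the least distance between two states. Start from a deterministic policy. In each iteration, switch to a greedy action at exactly those states where its advantage exceeds $\epsilon/4$. After $\lceil128\tau^2\epsilon^{-1}\ln(4/\epsilon)\rceil$ calls, the policy is $\epsilon$-optimal.

The instances in Theorem 5.1(a) have $\tau\le4$ and $d_{\min}=\delta$. Dividing $\delta^l$ by $32$ therefore reduces their complexity from exponential to $O(\epsilon^{-1}\log(1/\epsilon))$. A radius restriction thus separates two different regimes of the problem.

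**Remark 5.7.** The lower bound can be avoided by changing the critic. If it evaluates the discounted problem with discount factor $1-\epsilon/(4H)$, policy iteration needs only $\lceil4H\epsilon^{-1}\ln(2/\epsilon)\rceil$ calls (Lemma C.2). A slightly myopic critic can thus be exponentially more useful than the exact one.

## 6 Conclusion

For Wasserstein, KL and $\chi^2$ uncertainty, exact evaluation against the long-run worst case gives an actor too little information for a polynomial dimension-free guarantee. Bellman backups do not have this defect, and neither do critics for contamination and TV sets.

The lower bound concerns actors that use the critic as a black box. It does not apply to methods that read nominal samples directly or evaluate a modified objective. We leave open the logarithmic gap in the exponent for small action sets, and the exact polynomial factor multiplying $S$.

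## A Missing Proofs for Section 4

### A.1 Proof of Proposition 4.1

Normalize $\max V^*=0$. Then $V_0\ge V^*$, so $V_n\ge V^*+ng^*\ge ng^*-H$. Hence $\hat g\ge g^*-\epsilon$.

Let $\pi$ be the greedy policy in the statement, and put $W=\max_{0\le k<n}(V_k-k\hat g)$. Monotonicity of $\sigma$ gives $r+\sigma(W)\ge Q_k-(k-1)\hat g$ for $1\le k\le n$. Therefore
$$\mathbf T^\pi W\ge\hat g+\max_{1\le k\le n}(V_k-k\hat g)\ge\hat g+W,$$
where the last step uses $V_n-n\hat g\ge0=V_0$. Lemma C.1 gives $g^\pi\ge\hat g$. ∎

## B Missing Proofs for Section 5

### B.1 Proof of Theorem 5.1

We first prove the bound for any family that behaves like a certain graph game. We then build such families from each type of uncertainty set.

#### B.1.1 The lock graph

Put $w=6\epsilon$ and $\rho_j=j\epsilon/m$ for $1\le j\le m$. The hypotheses give
$$w\le\tfrac12,\qquad 6Lw<H/8.\tag{3}$$

Lock $j$ consists of nodes $u_{j,1},\dots,u_{j,L+1}$ and *return nodes* $y_{j,1},\dots,y_{j,L}$, all with reward $\rho_j$. The entrances $u_{1,1},\dots,u_{m,1}$ are the leaves of a tree with root $z_0$, and all lie at depth $L$. The internal nodes of this tree, called *tree nodes*, have reward $w$.

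In case (a), any such tree will do. In cases (b) and (c), choose one with at most two children per node and at most $\lceil\log_2m\rceil$ branching nodes on each root-to-leaf path. The set $\mathcal G$ of all nodes has size at most $4mL$.

The hidden parameter is $\theta=(\theta_1,\dots,\theta_m)$, with keys $\theta_j\in\mathcal A^L$. It determines the successor sets below.

| Node $s$ | Successor set $F_\theta(s,a)$ |
|---|---|
| tree node | its children |
| $u_{j,i}$, $i\le L$, with $a=\theta_{j,i}$ | $\{u_{j,i+1}\}$ |
| $u_{j,i}$, $i\le L$, with $a\ne\theta_{j,i}$ | $\{u_{j,i+1},y_{j,i}\}$ |
| $y_{j,i}$ | $\{u_{j,1}\}$ |
| $u_{j,L+1}$ | $\{z_0\}$ |

Call $s\to s'$ a *forward edge* if $s'\in F_\theta(s,a)$ for every $a$. Along forward edges, every node reaches $z_0$ within $2L+1$ steps, and $z_0$ reaches every non-return node within $2L$ steps.

**Definition B.1.** Let $(\mathcal M_\theta)$ be robust MDPs with a common state space containing $\mathcal G$ and common rewards extending those above. Assume that the equations (1) are always solvable. Assume also that the row set at a node is determined by $s$ and $F_\theta(s,a)$, and that all other row sets are independent of $\theta$. For $\omega\in(0,1]$, the family *$\omega$-realizes* the graph if the following hold for all $\theta$, all $\pi$, and every solution $(g,V)$ of $\mathbf T^\pi V=V+g$.

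- **(R1)** At a lock node with successor set $\{z\}$, the only minimizing row is $\mathbf 1_z$.
- **(R2)** For the successor set $\{u,y\}=\{u_{j,i+1},y_{j,i}\}$,
$$\min\{V(u),V(y)\}\le\sigma_s^a(V)\le(1-\omega)V(u)+\omega V(y).$$
If $V(u)<V(y)$, the only minimizing row is $\mathbf 1_u$.
- **(R3)** At a tree node $z$, $\sigma_z^a(V)$ is at least the minimum of $V$ over $z$ and its children. Also, $V(z_0)-V(u_{j,1})\le3Lw$ for every $j$.

**Lemma B.2.** Suppose the family $\omega$-realizes the graph. Fix $\theta$ and $\pi$, and let $g$ be the robust average reward of $\pi$ in $\mathcal M_\theta$.

1. If $\theta'_j=\theta_j$ whenever $\rho_j\le g$, then $\pi$ has the same valid answers in $\mathcal M_{\theta'}$ as in $\mathcal M_\theta$.
2. For every $j$, we have $g\le\rho_j+18L\epsilon\,\phi_j$, where $\phi_j=\prod_{i=1}^L\big(1-\omega+\omega\pi(\theta_{j,i}|u_{j,i})\big)$.
3. The optimal robust average reward of $\mathcal M_\theta$ is at least $2\epsilon$.

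*Proof.* Take any solution $(g,V)$ and fix $j$. Write $b=\rho_j-g$ and $v_i=V(u_{j,i})$. By (R1), $V(y_{j,i})=b+v_1$ and $v_{L+1}=b+V(z_0)$.

*Part 1.* Suppose $b>0$. By (R1) and (R2), for $i\le L$,
$$v_i\ge b+\min\{v_{i+1},\,v_1+b\}.$$
If $v_i\le v_1$, the minimum is at most $v_1-b$, so $v_{i+1}\le v_1-b$. By induction, $v_{i+1}<V(y_{j,i})$ for all $i\le L$.

Both row sets that can occur at $u_{j,i}$ therefore have support value $v_{i+1}$ at $V$, with the same unique minimizer $\mathbf 1_{u_{j,i+1}}$. Changing $\theta_j$ only changes which actions receive which of these two sets. Hence every valid answer in $\mathcal M_\theta$ is valid in $\mathcal M_{\theta'}$. In particular, the two average rewards agree, and the reverse inclusion follows by symmetry.

*Part 2.* The claim is immediate if $b\ge0$, so let $b<0$. Then $V(y_{j,i})\le v_1$. Let $q_i$ be the $i$-th factor of $\phi_j$. Properties (R1) and (R2) give
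$$v_i-v_1\le b+q_i(v_{i+1}-v_1).$$
Iterate from $i=1$, dropping the negative term $b$ for $i\ge2$. This gives $0\le b+\phi_j(v_{L+1}-v_1)$. Finally, $v_{L+1}-v_1\le V(z_0)-v_1\le3Lw=18L\epsilon$ by (R3).

*Part 3.* Let $\pi$ play the keys. If $g\ge w$, we are done. Otherwise (R3) shows that each tree node $z$ has a child $z'$ with $V(z)\ge w-g+V(z')$. Descending the tree, we find $j$ with $V(z_0)\ge L(w-g)+V(u_{j,1})$. By (R1), $V(u_{j,1})=(L+1)(\rho_j-g)+V(z_0)$. Thus $(2L+1)g\ge Lw$, so $g\ge w/3=2\epsilon$. ∎

#### B.1.2 Counting the exposed locks

Draw $\theta$ uniformly, and fix the internal randomness of the actor and the critic. Let $\pi_1,\dots,\pi_K$ be the queries and $\pi_{K+1}$ the output. Put $J_0=0$ and
$$J_k=\#\Big\{j\le m:\rho_j\le\max_{i\le k}g^{\pi_i}\Big\}.$$

Suppose $J_k=n$ under $\theta$, and let $\theta'$ have the same first $n$ keys. Apply Lemma B.2(1) to the first $k$ calls in order. The two runs coincide during these calls, so they have the same $J_k$ and the same $\pi_{k+1}$.

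Consequently, given $J_k=n<m$ and $\theta_1,\dots,\theta_n$, the policy $\pi_{k+1}$ is fixed and $\theta_{n+1}$ is still uniform. For this policy, $\phi_{n+1}$ has conditional mean $(1-\omega+\omega/A)^L$. Lemma B.2(2) gives
$$J_{k+1}\le\max\{n,\,mg^{\pi_{k+1}}/\epsilon\}\le n+1+18mL\,\phi_{n+1}.$$
If $J_k=m$, the increment is zero. Summing the expected increments,
$$\mathbb EJ_{K+1}\le(K+1)\big(1+18mL(1-\omega+\omega/A)^L\big).$$

By Lemma B.2(3), an $\epsilon$-optimal output has average reward at least $\epsilon=\rho_m$, which forces $J_{K+1}=m$. Markov's inequality now bounds the success probability averaged over $\theta$, and hence bounds it for some $\theta$. This proves (2) with $\gamma=1/A$ when $\omega=1$, and with $\gamma=1-\omega/2$ for any $\omega$.

#### B.1.3 Realization by Wasserstein sets

By rescaling the metric, assume $\delta=1$. Add to $\mathcal G$ a *landing state* $x_F$ for each successor set $F$, a state $o$, and possibly some filler states. At a node $s$, the nominal row of action $a$ is the point mass at $x_{F_\theta(s,a)}$. Every state outside $\mathcal G$ has reward $1$ and, for every action, the nominal row
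$$\nu=(1-1/H)\mathbf 1_o+(1/H)\,\mathrm{Unif}(\mathcal S).$$
After two nominal steps, the distribution is $\nu$ if we start at a node, and at least $\nu(o)\nu\ge\nu/2$ otherwise. This proves the last assertion of the theorem.

We need two properties of the metric.

- **(M1)** $d(x_F,z)=1$ for $z\in F$, and $d(x_F,z)^l\ge2$ for $z\in\mathcal G\setminus F$.
- **(M2)** $\min_{z\in\mathcal G}d(o,z)^l=H$.

For case (a), put $o$ at distance $H^{1/l}$ from every other state. Put each $x_F$ at distance $1$ from the members of $F$, and all remaining pairs at distance $2^{1/l}$. This is a metric of diameter $H^{1/l}$.

For case (b), note that the two-element successor sets are disjoint. For each such set $\{u,v\}$, form the block $(x_{\{u\}},u,x_{\{u,v\}},v,x_{\{v\}})$. For each remaining node $u$, form the block $(x_{\{u\}},u,\text{filler})$. Landing states that no row uses count as fillers. Concatenate the blocks on the points $1,2,3,\dots$, and place $o$ at $2-H^{1/l}$.

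Both metrics satisfy (M1) and (M2), with at most $3|\mathcal G|+1\le13mL$ states. The equations (1) are solvable by Lemma 3.2.

**Lemma B.3.** Let $(g,V)$ solve $\mathbf T^\pi V=V+g$ in one of these MDPs. For every successor set $F$, the minimizers of $q^\top V$ over the ball around $\mathbf 1_{x_F}$ are exactly the distributions on $\arg\min_FV$. Moreover, $\|V\|_{\rm sp}\le2H$.

*Proof.* All states outside $\mathcal G$ have the same value, say $t$. Let $\underline v$ and $\overline v$ be the minimum and maximum of $V$ on $\mathcal G$. The ball around $\mathbf 1_{x_F}$ is $\{q:\sum_zq(z)d(x_F,z)^l\le1\}$, which contains every distribution on $F$. The adversary can thus remain in $\mathcal G$, so $0\le g\le w$. It also follows that
$$V(s)\le w+V(s')\quad\text{for every forward edge }s\to s'.\tag{4}$$

*Step 1: the landing states have high value.* Let $q$ minimize $q^\top V$ over the ball around $\nu$. The Bellman equation at $o$ reads $t-q^\top V=1-g\ge1/2$. The distribution $\nu$ has mass at most $1/H$ outside $o$. By (M2), at most $1/H$ can be transported from $o$ to $\mathcal G$. Hence $q(\mathcal G)\le2/H$, and $1/2\le(2/H)(t-\underline v)$. Therefore
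$$\lambda:=(t-\underline v)/2\ge H/8.$$

*Step 2: a lower bound for each row.* Define $\psi(z)=V(z)+\lambda\big(d(x_F,z)^l-1\big)$. Every $q$ in the ball around $\mathbf 1_{x_F}$ satisfies $q^\top V\ge q^\top\psi$. We have $\psi=V$ on $F$. On $\mathcal G\setminus F$, (M1) gives $\psi\ge\underline v+\lambda$. Outside $\mathcal G$, we have $\psi\ge t-\lambda=\underline v+\lambda$. Thus
$$q^\top V\ge\sum_{z\in F}q(z)V(z)+(1-q(F))(\underline v+\lambda).\tag{5}$$

*Step 3: the nodes have nearly equal values.* By (4), $\overline v\le V(s)+(4L+1)w$ for every non-return node $s$. Suppose $\underline v$ is attained at a return node $y_{j,i}$. The support value of its row is $\underline v+g-\rho_j\le\underline v+w$. Since $w<\lambda$, inequality (5) forces $V(u_{j,1})\le\underline v+w$. In all cases, (3) gives
$$\overline v-\underline v\le(4L+2)w\le6Lw<H/8\le\lambda.$$
Hence $V(z)<\underline v+\lambda$ on $F$, and (5) proves the claim about minimizers.

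*Step 4: the span.* We have $\overline v<t$. Moving mass $1/H$ from $o$ to a nearest node gives a member of the ball around $\nu$. Thus $1-g\ge(t-\overline v)/H$, and $\|V\|_{\rm sp}=t-\underline v\le H+H/8$. ∎

Lemma B.3 and (4) give (R1)–(R3) with $\omega=1$. A solution of the optimal equation also solves the equation of its greedy policy, so the MDPs are $2H$-bounded. This proves cases (a) and (b).

#### B.1.4 Realization by KL and $\chi^2$ sets

We use two properties of these balls. First, they do not enlarge the support of $\tilde p$. Second, they contain $\tilde p(\cdot|E)$ whenever $\tilde p(E)\ge1-\omega$. Indeed, the divergences of this conditional distribution are $-\ln\tilde p(E)$ and $1/\tilde p(E)-1$, and both are at most $\omega/(1-\omega)\le\delta$.

Take $\mathcal S=\mathcal G$, with the following nominal rows.

- A singleton successor set $\{z\}$ has the row $\mathbf 1_z$.
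- The set $\{u_{j,i+1},y_{j,i}\}$ has the row $(1-\omega)\mathbf 1_{u_{j,i+1}}+\omega\mathbf 1_{y_{j,i}}$.
- A tree node $z$ with two children $z',z''$ has the row $(1-\omega)\mathbf 1_z+\frac\omega2(\mathbf 1_{z'}+\mathbf 1_{z''})$.

The two properties give (R1), (R2) and the first part of (R3).

Now let $V$ be any vector such that, for all $s,j,i$,
$$V(s)\le w+\max_a\sigma_s^a(V),\qquad V(y_{j,i})\ge V(u_{j,1})-w.\tag{6}$$
Then (4) holds on every forward edge that does not leave a branching tree node. At a branching node $z$, conditioning on $\{z,z'\}$ gives the child $z'$ probability at least $\omega/2$. Hence $V(z)\le V(z')+2w/\omega$.

A root-to-leaf path has at most $\omega L$ branching nodes, so these bounds sum to at most $3Lw$ along it. In particular, $V(z_0)-V(u_{j,1})\le3Lw$. Passing from any node through $z_0$ to any non-return node, and using (6) for the return nodes, gives
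$$\|V\|_{\rm sp}\le(8L+3)w\le H.$$

All rewards lie in $[0,w]$, so every solution of (1) satisfies (6). It remains to show that solutions exist. Let $\mathbf F$ be $\mathbf T^\pi$ or $\mathbf T$. For $\beta\in(0,1)$, let $U_\beta$ be the fixed point of the contraction $U\mapsto\mathbf F((1-\beta)U)$. Since $0\le\beta U_\beta\le w$, this vector also satisfies (6), so its span is at most $H$. As $\beta\to0$, a subsequence of $(\beta U_\beta(z_0),\,U_\beta-U_\beta(z_0))$ converges, and its limit solves $\mathbf FV=V+g$.

The family is therefore $H$-bounded and $\omega$-realizes the graph. This proves case (c) and completes the proof of Theorem 5.1. ∎

### B.2 Proof of Theorem 5.2

It suffices to show that some query has $g^{\pi_k}\ge g^*-\epsilon-2\xi$, because selecting by $\hat g_k$ loses at most another $2\xi$. Suppose no query does.

Normalize $\max V^*=0$ and put $Q^*=r-g^*+\sigma(V^*)$, so that $V^*=\max_aQ^*(\cdot,a)$. We claim that throughout the run,
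$$W\ge V^*,\qquad Q^*(s,a)\le W(s)-\epsilon/2\quad\text{for all }s\text{ and all }a\notin\mathcal A_s.\tag{7}$$

This holds initially. Consider one round. Let $(g,Q)$ belong to the valid answer being approximated, let $V$ be its value function, and let $s$ be the selected state. By the choice of $s$,
$$V^*\le W\le\hat V+W(s)-\hat V(s)\le V+\xi+W(s)-\hat V(s).$$
Applying $\sigma_s^a$ gives
$$Q^*(s,a)\le W(s)+\hat Q(s,a)-\hat V(s)+g-g^*+2\xi\le W(s)+\hat Q(s,a)-\hat V(s)-\epsilon.$$
Every action removed in step 3 therefore satisfies (7). If all actions have been removed, then $V^*(s)\le W(s)-\epsilon/2$, so step 4 also preserves (7).

We now count rounds. The numbers $\hat Q(s,a)-\hat V(s)$ average to zero over $\mathcal A_s$, and each is at least $-(1+H+2\xi)\ge-3H$. If a fraction $f$ of $\mathcal A_s$ is removed, then $0\ge-3Hf+(1-f)\epsilon/2$. Hence $f\ge\epsilon/(7H)$.

A state is thus reset after at most $1+7H\epsilon^{-1}\ln A\le9H\epsilon^{-1}\ln A$ selections. Since $W\ge V^*\ge-H$, it is reset at most $2H/\epsilon$ times. The number of rounds is therefore at most
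$$S(2H/\epsilon+1)\cdot9H\epsilon^{-1}\ln A\le27SH^2\epsilon^{-2}\ln A<K,$$
a contradiction. ∎

### B.3 Proof of Theorem 5.3

Let $B=A/\eta=4AH/\epsilon$, and let $\Pi_\eta$ be the set of policies that give every action probability at least $1/B$. All iterates lie in $\Pi_\eta$. Let $\bar\pi\in\Pi_\eta$ mix a greedy policy for $V^*$ with the uniform policy, with weight $\eta$ on the latter. Then
$$\mathbf T^{\bar\pi}V^*\ge V^*+g^*-\eta(1+H)\ge V^*+g^*-\epsilon/2.\tag{8}$$

Let $\pi$ and $\pi'$ be consecutive iterates. Let $g,Q,V$ come from the answer for $\pi$, and let $g',\mathsf P$ come from a valid answer for $\pi'$. For any policy $\psi$, define $f^\psi=r^\psi+\mathsf P^\psi V-V-g$. Then
$$f^\psi(s)=\sum_a\psi(a|s)\big[Q(s,a)-V(s)\big]+\sum_a\psi(a|s)\big[\mathsf P(\cdot|s,a)^\top V-\sigma_s^a(V)\big].$$
Over $\Pi_\eta$, the first sum is maximized by $\pi'$, and it vanishes for $\pi$. The second sum has nonnegative terms, and $\bar\pi\le B\pi'$. Therefore
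$$f^{\pi'}\ge0,\qquad f^{\bar\pi}\le Bf^{\pi'}.$$

Let $\mu$ be any stationary distribution of $\mathsf P^{\pi'}$, written as a row vector. The Bellman equation for $\pi'$ gives $\mu r^{\pi'}=g'$. Hence $g'-g=\mu f^{\pi'}\ge0$.

Put $\mu_t=\mu(\mathsf P^{\bar\pi})^t$. Since $\mathsf P^{\bar\pi}\le B\mathsf P^{\pi'}$ entrywise, we have $\mu_t\le B^t\mu$. Thus, for every $n\ge1$,
$$\sum_{t<n}\mu_tf^{\bar\pi}\le nB^n(g'-g).$$
On the other hand, (8) gives $f^{\bar\pi}\ge g^*-g-\epsilon/2+(\mathsf P^{\bar\pi}-I)(V-V^*)$. Telescoping,
$$\sum_{t<n}\mu_tf^{\bar\pi}\ge n(g^*-g-\epsilon/2)-2H.$$

Take $n=\lceil8H/\epsilon\rceil$. If $g<g^*-\epsilon$, the two bounds imply $g'-g>\epsilon B^{-n}/4$. The average rewards are nondecreasing and lie in $[0,1]$. Every iterate with index at least $\lceil4B^n/\epsilon\rceil$ is therefore $\epsilon$-optimal, and this index is at most $B^{n+1}\le B^{10H/\epsilon}$. ∎

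### B.4 Proof of Corollary 5.4

The upper bound follows from Lemma 3.2 and Theorems 5.2 and 5.3.

For the lower bound, put $L_0=\lfloor\Lambda/(300\epsilon)\rfloor$, so that $L_0\ge\max\{1,\Lambda/(600\epsilon)\}$. Let $L=\min\{L_0,\lceil2\log_2S\rceil\}$ and $m=\lfloor S/(13L)\rfloor$. If $m=0$, then $S/\ln S$ is bounded by a universal constant, and the claim holds for small $c$.

Otherwise apply Theorem 5.1(a) with $H=\Lambda$. Success probability $1/2$ requires
$$K+1\ge\tfrac14\min\{m,\,A^L/(18L)\}.$$
Here $m\ge S/(26L)=\Omega(S/\ln S)$. Since $L\le2A^{L/2}$, we also have $A^L/L\ge\frac12A^{L/2}\ge\frac12\min\{A^{L_0/2},S\}$. ∎

### B.5 Proof of Theorem 5.5

*Part (i).* In both families,
$$\sigma_s^a(V)=\delta\min V+(1-\delta)\bar\sigma_s^a(V).$$
For contamination, $\bar\sigma_s^a(V)=\tilde p^\top V$. For TV, $\bar\sigma_s^a(V)$ is the minimum of $q^\top V$ over distributions $q$ with $(1-\delta)q\le\tilde p$. This holds because a distribution belongs to the TV ball exactly when it shares mass at least $1-\delta$ with $\tilde p$.

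Shift each solution of (1) so that $\delta\min V=g$. The equations then become the discounted robust Bellman equations for $\bar\sigma$, with discount factor $1-\delta$. Their solutions lie in $[0,1/\delta]$, and the greedy actions are unchanged.

Let $\bar{\mathbf T}$ be the optimal operator of this discounted problem. Policy improvement gives $V^*\ge V^{\pi_{k+1}}\ge\bar{\mathbf T}V^{\pi_k}$. By contraction,
$$g^*-g^{\pi_k}\le\delta\|V^*-V^{\pi_k}\|_\infty\le(1-\delta)^k.$$

*Part (ii).* If $\delta\ge\epsilon/(2H)$, use part (i). Otherwise run exponential weights at each state, with payoffs $Q_k(s,\cdot)$. Their range is at most $2H$ in each round. The standard regret bound for payoffs of range one is $\sqrt{K\ln A/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence, for all $(s,a)$,
$$\sum_{k\le K}\big[Q_k(s,a)-V_k(s)\big]\le2H\sqrt{K\ln A/2}.$$

Let $\pi^*$ be a deterministic greedy policy for $V^*$, and let $\mu$ be stationary for $\tilde{\mathsf P}^{\pi^*}$. Since $\tilde{\mathsf P}\in\mathcal P$, we have $\mu r^{\pi^*}\ge g^*$. Also, $\sigma_s^a(V_k)\ge\tilde{\mathsf P}(\cdot|s,a)^\top V_k-\delta H$. Thus
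$$\sum_s\mu(s)\big[Q_k(s,\pi^*(s))-V_k(s)\big]\ge g^*-g^{\pi_k}-\delta H.$$
Averaging over $k$ gives $g^*-\max_kg^{\pi_k}\le\delta H+2H\sqrt{\ln A/(2K)}\le\epsilon$ for the stated $K$. The actor returns the best queried policy. ∎

### B.6 Proof of Theorem 5.6

Fix $\pi$ and write $R=\tilde{\mathsf P}^\pi$. Mixing gives $\|R^\tau x\|_{\rm sp}\le\frac12\|x\|_{\rm sp}$, and telescoping gives $\|x-R^\tau x\|_{\rm sp}\le\tau\|x-Rx\|_{\rm sp}$. Hence $\|x\|_{\rm sp}\le2\tau\|x-Rx\|_{\rm sp}$.

Every admissible row is within TV distance $(\delta/d_{\min})^l\le1/(8\tau)$ of its nominal row. So $\|(\mathsf P^\pi-R)x\|_{\rm sp}\le\|x\|_{\rm sp}/(4\tau)$ for all $\mathsf P\in\mathcal P$, and therefore $\|x\|_{\rm sp}\le4\tau\|x-\mathsf P^\pi x\|_{\rm sp}$.

As Xu et al. (2025) observe, $\sigma_s^a(V)-\sigma_s^a(V')$ lies between the extreme values of $p^\top(V-V')$ on $\mathcal P_s^a$. By convexity, $\mathbf T^\pi V-\mathbf T^\pi V'=\mathsf P^\pi(V-V')$ for some $\mathsf P\in\mathcal P$. With $H=4\tau$, this yields
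$$\|V-V'\|_{\rm sp}\le H\,\|(\mathbf T^\pi V-V)-(\mathbf T^\pi V'-V')\|_{\rm sp}.\tag{9}$$
This is a robust form of the error bound of Zurek and Chen (2026). Taking $V'=0$, and using Lemma 3.2 for solvability, shows that the MDP is $H$-bounded.

Let $\beta=\epsilon/(8H^2)$. Take $U^\pi$ from Lemma C.2 and put $V'=(1-\beta)U^\pi$. Then $\mathbf T^\pi V'-V'=\beta U^\pi$ has span at most $2\beta H$. By (9), the critic's value function satisfies $\|V-V'\|_{\rm sp}\le\epsilon/4$.

Thus the difference between any two actions under $Q$ is within $\epsilon/4$ of their difference under $r+\sigma(V')$. Every switch is consequently an improvement for the discounted problem, and the new action at every state is within $\epsilon/2$ of the best discounted action. Lemma C.2 gives
$$g^*-g^{\pi_K}\le(1-\beta)^K+\epsilon/2+2\beta H\le\epsilon.\qquad∎$$

## C Some Auxiliary Lemmas for the Proofs

**Lemma C.1.** If $\mathbf T^\pi V\ge V+c$, then $g^\pi\ge c$ from every initial state. If $\mathbf T^\pi V\le V+c$, then $g^\pi\le c$. Hence the scalars in (1) are $g^\pi$ and $\max_\pi g^\pi$.

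*Proof.* In the first case, $r^\pi+\mathsf P^\pi V\ge V+c$ for every $\mathsf P\in\mathcal P$. Multiply by $(\mathsf P^\pi)^t$, sum over $t<n$, and divide by $n$. In the second case, apply the same argument to a kernel that attains $\sigma(V)$. Finally, $\mathbf T^\pi V^*\le V^*+g^*$ for every $\pi$, with equality for a greedy policy. ∎

**Proof of Lemma 3.2.** In each of the three families, the row set contains $(1-1/\Lambda)\tilde p+\mathbf 1_z/\Lambda$ for every state $z$. Therefore
$$\min V\le\sigma_s^a(V)\le\max V-\|V\|_{\rm sp}/\Lambda.$$
For $\mathbf F=\mathbf T^\pi$ or $\mathbf F=\mathbf T$, this gives $\|\mathbf FV\|_{\rm sp}\le1+(1-1/\Lambda)\|V\|_{\rm sp}$.

Fix a state $s_0$. The continuous map $V\mapsto\mathbf FV-\mathbf FV(s_0)$ preserves the compact convex set $\{V:V(s_0)=0,\ \|V\|_{\rm sp}\le\Lambda\}$. Brouwer's theorem provides a solution of (1). Every solution has $\|\mathbf FV\|_{\rm sp}=\|V\|_{\rm sp}$, so its span is at most $\Lambda$. ∎

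The last lemma is a robust form of the standard reduction to discounting (see J. Wang et al., 2022).

**Lemma C.2.** In an $H$-bounded robust MDP, fix $\beta\in(0,1)$. Let $U^\pi$ and $U^*$ be the fixed points of $U\mapsto\mathbf T^\pi((1-\beta)U)$ and $U\mapsto\mathbf T((1-\beta)U)$. Then $\|U^\pi-g^\pi/\beta\|_\infty\le H$ and $\|U^*-g^*/\beta\|_\infty\le H$. If $e\ge0$ and policies $\pi_0,\pi_1,\dots$ satisfy
$$\mathbf T^{\pi_{k+1}}((1-\beta)U^{\pi_k})\ge\max\big\{U^{\pi_k},\ \mathbf T((1-\beta)U^{\pi_k})-e\big\},$$
then $g^*-g^{\pi_k}\le(1-\beta)^k+e+2\beta H$.

*Proof.* Take a solution $(g,V)$ for $\pi$ with $\min V=0$, and put $U=g/\beta+V$. Then $\mathbf T^\pi((1-\beta)U)\le U$. Monotonicity and contraction give $U^\pi\le U\le g/\beta+H$. Normalizing $\max V=0$ instead gives the lower bound. The same argument applies to $U^*$.

The first term of the maximum implies $U^{\pi_{k+1}}\ge\mathbf T^{\pi_{k+1}}((1-\beta)U^{\pi_k})$. The second then shows that $\Delta_k=\max(U^*-U^{\pi_k})$ satisfies $\Delta_{k+1}\le(1-\beta)\Delta_k+e$. Since $\Delta_0\le1/\beta$, we have $\beta\Delta_k\le(1-\beta)^k+e$. Finally, $g^*-g^{\pi_k}\le\beta\Delta_k+2\beta H$. ∎
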